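# A Critical Dimension for Equivariant Maximum Agreement Prediction in Normal Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far the estimated maximum agreement linear predictor (EMALP) can be improved when the criterion is the expected out-of-sample concordance correlation coefficient (CCC). The data are $n$ multivariate normal observations with $p$ covariates and unknown parameters, and the competitors are rules that return a linear predictor. For $p=1$ and $n\ge3$, the EMALP is uniformly best among affine equivariant rules, and it is maximin among all rules at each value of the absolute correlation. For $2\le p\le4$ and $n\ge2p+1$, it is not uniformly best, but no equivariant rule dominates it. For $p\ge5$ and $n\ge p+2$, it is dominated. The dominating rule multiplies its slope by $\exp\{-\epsilon(1-\hat\gamma^2)\}$, where $\hat\gamma$ is the sample multiple correlation and $\epsilon=\epsilon(n,p)>0$ is sufficiently small. All of these results are exact in finite samples.

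## 1. Introduction

A prediction formula is fitted to one group of subjects and then used on others. Whatever merit it has on the first group, it is ultimately judged on the second. For squared error, the formula that fits best need not be the one that predicts best. Is the same true when the goal is agreement?

Agreement will be measured by the coefficient of Lin (1989).

**Definition 1.** The concordance correlation coefficient of two random variables $Y$ and $\tilde Y$ is
$$\mathrm{CCC}[Y,\tilde Y]=\frac{2\,\mathrm{Cov}[Y,\tilde Y]}{\mathrm{Var}[Y]+\mathrm{Var}[\tilde Y]+(\mathrm E[Y]-\mathrm E[\tilde Y])^2}.$$

Let $Z_i=(Y_i,X_i^T)^T$, $i=1,\dots,n$, be a random sample with $X_i\in\mathbb R^p$. Let $\bar Z$ be its mean and $S=\sum_i(Z_i-\bar Z)(Z_i-\bar Z)^T$. Kim et al. (2023) studied the EMALP,
$$\hat Y^\star(x)=\bar Y+\frac1{\hat\gamma}S_{YX}S_{XX}^{-1}(x-\bar X),\qquad \hat\gamma^2=\frac{S_{YX}S_{XX}^{-1}S_{XY}}{S_{YY}},$$
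which maximizes the CCC within the sample. They proved its asymptotic normality, and their simulations showed higher agreement on test data than that of least squares. They also asked whether better estimators of the parameters could improve it, and how the CCC should be adjusted for the number of covariates.

We study the first question under multivariate normality, with the expected CCC on new subjects as the criterion. A rule is called equivariant if it is unaffected by affine changes of coordinates for $Y$ and for $X$. Among rules that return a linear predictor, there are three regimes.

1. If $p=1$ and $n\ge3$, no equivariant rule beats the EMALP at even one distribution. No rule has a better worst case, even if it is told the absolute correlation (Theorem 1).
2. If $2\le p\le4$ and $n\ge2p+1$, an equivariant rule can win at some distributions, but it must then lose at others (Theorem 2 and Lemma 5).
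3. If $p\ge5$ and $n\ge p+2$, the equivariant rule
$$\hat Y_\epsilon(x)=\bar Y+e^{-\epsilon(1-\hat\gamma^2)}\{\hat Y^\star(x)-\bar Y\}\tag{1}$$
wins whenever $Y$ and $X$ are dependent, provided $0<\epsilon\le\epsilon_0(n,p)$ (Theorem 3). It ties when they are independent.

The agreement criterion thus has its own Stein phenomenon, with critical dimension five. The improvement comes from shrinkage, although the EMALP was designed to undo the shrinkage of least squares.

Section 2 reviews earlier work. Section 3 gives the definitions and an exact representation of the expected CCC. Section 4 treats the three regimes, and Section 5 contains concluding remarks. Two proofs are placed in the Appendix.

## 2. Literature Review

Bottai et al. (2022) found the predictor with the largest CCC when the distribution is known. Kim et al. (2023) developed the sampling theory of its estimated linear version. Tyralis and Papacharalampous (2026) arrived at the same variance-matched regression by maximizing the Kling–Gupta efficiency, and obtained its limiting performance on test data. Vallejos (2026) surveys the wider literature on agreement. For $p=1$ the EMALP is the reduced major axis line of Kermack and Haldane (1950), whose usual justifications are symmetry and least-squares characterizations (Samuelson, 1942; Kane, 2021). We know of no earlier finite-sample optimality or inadmissibility result for the EMALP under the CCC.

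The closest decision-theoretic results concern squared prediction error. With jointly normal data and $p\ge3$, least squares can be improved by a factor depending on $\hat\gamma$ (Stein, 1960; Baranchik, 1973). Those results do not transfer, because the CCC is a bounded, nonconcave ratio that penalizes a loss of variance. A critical dimension of five is known in a different problem, the estimation of loss (Johnstone, 1988).

Several of our tools are classical. We use the Hunt–Stein argument (Kiefer, 1957; Bondar and Milnes, 1981), and the method of Blyth (1951) with logarithmic cutoffs as in Brown and Hwang (1982). Proving domination by a small perturbation goes back to Stein (1956). The coordinates in Lemma 2 adapt the $z$-transformation of Fisher (1921). The main new steps are the pairing inequality in Lemma 4 and the monotonicity argument in Lemma 6.

## 3. Expected Agreement of Estimated Linear Predictors

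### 3.1 Rules and Equivariance

Throughout, the sample comes from $F=\mathcal N_{p+1}(\mu,\Sigma)$ with $\Sigma$ positive definite, and $n\ge p+2$. We ignore the null set where $S$ is singular or $\hat\gamma=0$. The multiple correlation $\gamma\in[0,1)$ is given by $\gamma^2=\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY}/\sigma_Y^2$. Positive constants denoted by $K$, or hidden in $\lesssim$ and $\asymp$, depend only on $(n,p)$.

**Definition 2.** A *rule* $\delta$ is a measurable, possibly randomized, map from samples to linear predictors $x\mapsto\alpha+b^Tx$. Its *expected agreement* is
$$\mathrm{ECCC}(\delta,F)=\mathrm E_F\big[\mathrm{CCC}[Y,\alpha+b^TX]\big].$$
The inner coefficient is computed for a new observation from $F$, with $(\alpha,b)$ held fixed.

This is the expected value of the criterion in Computer Experiment 2 of Kim et al. (2023), with an infinite test sample.

Let $\mathcal G$ be the group of maps $(y,x)\mapsto(y_0+ay,\ x_0+Qx)$ with $a\ne0$ and $Q$ invertible. It acts on samples and distributions, and on predictors through their graphs. The CCC is invariant under this action. A rule is *equivariant* if transforming the sample transforms the predictor in the same way (in law, for a randomized rule). Least squares, all of its rescalings by a function of $\hat\gamma$, and least absolute deviations are equivariant. Ridge regression and variable selection are not.

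Every $F$ can be transformed into $F_\gamma=\mathcal N(0,\Sigma_\gamma)$, where
$$\Sigma_\gamma=\begin{bmatrix}1&\gamma e_1^T\\ \gamma e_1&I_p\end{bmatrix}.$$
For an equivariant rule we may therefore write $\mathrm{ECCC}(\delta,\gamma)$. Under $F_\gamma$ the CCC is $\gamma$ times the bounded statistic $2b_1/(1+\alpha^2+\|b\|^2)$, so $\mathrm{ECCC}(\delta,\gamma)$ is continuous in $\gamma$. One rule *dominates* another if its ECCC is never smaller and is sometimes larger. A rule is *admissible* in a class if no member of the class dominates it.

The conditional law of the sample given $(\bar Z,S)$ is free of parameters and commutes with $\mathcal G$. We may thus regard every rule as a randomized function of $(\bar Z,S)$, and this preserves equivariance.

Estimation of the means enters in the following way. Suppose that the difference between the means of $Y$ and of the predictor is $\mathcal N(0,\mathrm{Var}[Y-b^TX]/n)$. Let $w$ be its square divided by $\mathrm{Var}[Y-b^TX]$. Then $nw\sim\chi_1^2$ and
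$$\mathrm{CCC}=\frac{c}{1+w(1-c)},\qquad c=\frac{2b^T\Sigma_{XY}}{\sigma_Y^2+b^T\Sigma_{XX}b}.\tag{2}$$
Define $U(c)=\mathrm E[c/\{1+w(1-c)\}]$ for $|c|\le1$. Then $U(0)=0$, and both
$$U'(c)=\mathrm E\frac{1+w}{\{1+w(1-c)\}^2}\quad\text{and}\quad U''(c)=\mathrm E\frac{2w(1+w)}{\{1+w(1-c)\}^3}$$
are positive and continuous on $[-1,1]$.

### 3.2 An Invariant Posterior Representation

We now exchange the roles of the sample and the parameter. Define the infinite measure
$$\pi(d\gamma)=\gamma^{p-1}(1-\gamma^2)^{-(p+2)/2}\,d\gamma .$$
In terms of $\theta=\gamma^2/(1-\gamma^2)$ it equals $\frac12\theta^{p/2-1}d\theta$. For $R=\tanh r$ we have $\pi(dR)=\sinh^{p-1}r\cosh r\,dr$.

For $0<R<1$ put $\tau_R=(0,\Sigma_R)$. Let $\Pi_R$ be the law of $(\mu,\Sigma)$ under which
$$\Sigma^{-1}\sim\mathcal W_{p+1}(n-1,\Sigma_R^{-1}),\qquad \mu\mid\Sigma\sim\mathcal N(0,\Sigma/n),$$
where $\mathcal W$ denotes the Wishart distribution. This is the usual invariant posterior at $(\bar Z,S)=\tau_R$. At that data point the EMALP is $x\mapsto x_1$.

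**Lemma 1.** *If $H(\bar Z,S;\mu,\Sigma)\ge0$ is invariant under $\mathcal G$, then*
$$\int \mathrm E_{F_\gamma}[H(\bar Z,S;\tau_\gamma)]\,\pi(d\gamma)=\int \mathrm E_{\Pi_R}[H(\tau_R;\mu,\Sigma)]\,\pi(dR).$$

*Proof.* The means enter only through $\mu-\bar Z$. On both sides this is $\mathcal N(0,\Sigma/n)$ given $(S,\Sigma)$, so we may integrate it out and take $H=H(S,\Sigma)$.

Let $\Lambda(d\Sigma)=|\Sigma|^{-(p+2)/2}d\Sigma$. The invariant function
$$\varphi(S,\Sigma)=K|\Sigma^{-1}S|^{(n-1)/2}\exp\{-\mathrm{tr}(\Sigma^{-1}S)/2\}$$
is both the $\Lambda$-density of $S$ given $\Sigma$ and the posterior $\Lambda$-density of $\Sigma$ given $S$. Writing $\Sigma_{XY}=\sigma_Y\Sigma_{XX}^{1/2}\Omega$ gives
$$\Lambda(d\Sigma)=\frac{d\sigma_Y^2}{\sigma_Y^2}\ \frac{d\Sigma_{XX}}{|\Sigma_{XX}|^{(p+1)/2}}\ \frac{d\Omega}{(1-\|\Omega\|^2)^{(p+2)/2}}.$$
Hence $\Lambda$ is the image of $dh\,\pi(d\gamma)$ under $(h,\gamma)\mapsto h\Sigma_\gamma h^T$, where $dh$ is a Haar measure on $GL_1\times GL_p$. The left side of the lemma equals
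$$\iiint (H\varphi)(h\Sigma_Rh^T,\Sigma_\gamma)\,dh\,\pi(dR)\,\pi(d\gamma).$$
By invariance the integrand is $(H\varphi)(\Sigma_R,h^{-1}\Sigma_\gamma h^{-T})$. The group is unimodular, so replacing $h$ by $h^{-1}$ gives the right side. ∎

Let $\mathsf M$ be the measure $\pi(dR)\,\Pi_R(d\mu,d\Sigma)$, and let $\Theta$ be the value of $\theta$ computed from $\Sigma$. For an equivariant rule $\delta$, adjoin to $\mathsf M$ the coefficients $(\alpha,b)$ of $\delta(\tau_R)$, drawn independently of $(\mu,\Sigma)$ given $R$. If $\omega\ge0$ is bounded and has bounded support, Lemma 1 shows that $\omega(\Theta)$ is $\mathsf M$-integrable and that
$$\int\omega(\theta)\,\mathrm{ECCC}(\delta,\gamma)\,\pi(d\gamma)=\int\omega(\Theta)\,\mathrm{CCC}[Y,\alpha+b^TX]\,d\mathsf M.\tag{3}$$

The covariance matrix of $(Y,X_1)$ is a positive multiple of
$$\begin{bmatrix}\cosh z-g&\sinh z\\ \sinh z&\cosh z+g\end{bmatrix}$$
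for unique $z\in\mathbb R$ and $g\in(-1,1)$. For the predictor $e^\ell x_1$, formula (2) applies with $c$ equal to
$$c_\ell=\frac{\sinh z}{\cosh z\cosh\ell+g\sinh\ell}.\tag{4}$$
Thus $z$ measures the agreement achieved by the EMALP, and $g$ measures the error in its scale. Put $\nu=n-p$ and $k=(p-1)/2$.

**Lemma 2.** *Under $\Pi_R$, with $R=\tanh r$ and $\zeta=z-r$, there is a random variable $f\ge0$ such that*
$$(1-g^2)\Theta=\sinh^2z+2f\cosh r\,(\cosh z-g).\tag{5}$$
*The variable $g$ is independent of $(\zeta,f)$ and has density proportional to $(1-g^2)^{(\nu-3)/2}$. The density of $\zeta$ is proportional to $\cosh^{-\nu}\zeta$. If $p=1$ then $f=0$. If $p\ge2$ then $(\zeta,f)$ has density proportional to $f^{k-1}(f+\cosh\zeta)^{-\nu-k}$.*

*Proof.* We use two standard facts (Muirhead, 1982, Theorems 3.2.10 and 3.2.11). Suppose $\Sigma^{-1}\sim\mathcal W_d(m,V^{-1})$.

- (W1) If $Q$ is $2\times d$ of rank two, then $(Q\Sigma Q^T)^{-1}\sim\mathcal W_2(m-d+2,(QVQ^T)^{-1})$.
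- (W2) If also $Q=[I_2\ 0]$ and $V=\mathrm{diag}(P,I_{d-2})$, then the leading $2\times2$ block of $\Sigma^{-1}$ is $(Q\Sigma Q^T)^{-1}$ plus an independent $\mathcal W_2(d-2,P^{-1})$ matrix.

Let $P_R$ be the $2\times2$ correlation matrix with off-diagonal entry $R$. By (W1), the inverse covariance matrix $J$ of $(Y,X_1)$ has density proportional to $|J|^{(\nu-3)/2}e^{-\mathrm{tr}(P_RJ)/2}$. Write
$$J=\xi\cosh r\begin{bmatrix}\cosh z+g&-\sinh z\\-\sinh z&\cosh z-g\end{bmatrix},\qquad \xi>0.$$
The Jacobian is proportional to $\xi^2$, so $(\xi,\zeta,g)$ has density proportional to
$$\xi^{\nu-1}e^{-\xi\cosh\zeta}\,(1-g^2)^{(\nu-3)/2}.$$

By (W2), $(\Sigma^{-1})_{11}=J_{11}+\chi^2_{p-1}\cosh^2r$, with the chi-square variable independent of $J$. Also
$$1+\Theta=\sigma_Y^2(\Sigma^{-1})_{11},\qquad \sigma_Y^2=\frac{\cosh z-g}{\xi(1-g^2)\cosh r}.$$
These identities give (5) with $f=\chi^2_{p-1}/(2\xi)$. For $p\ge2$ and given $J$, this $f$ is gamma with shape $k$ and rate $\xi$. Integrating out $\xi$ gives the stated densities. ∎

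**Proposition 1.** *For every $p\ge1$ and $0<R<1$, the predictor $x\mapsto x_1$ is the unique maximizer of $\mathrm E_{\Pi_R}\mathrm{CCC}[Y,\alpha+b^TX]$ over $(\alpha,b)$. If $p=1$, it also maximizes the conditional expectation given $\Theta$.*

*Proof.* See Section A.1 of the Appendix. ∎

The EMALP is therefore a generalized Bayes rule in every dimension. Because $\pi$ has infinite mass, this does not settle admissibility.

## 4. Finite-Sample Optimality and Improvement of the EMALP

### 4.1 Case of $p=1$

**Theorem 1.** *Let $p=1$, $n\ge3$ and $0\le\gamma<1$.*

*(a) Every equivariant rule satisfies $\mathrm{ECCC}(\delta,\gamma)\le\mathrm{ECCC}(\hat Y^\star,\gamma)$.*

*(b) Every rule, including one that depends on $\gamma$, satisfies*
$$\inf_F\mathrm{ECCC}(\delta,F)\le\mathrm{ECCC}(\hat Y^\star,\gamma),$$
*where the infimum is over bivariate normal distributions with absolute correlation $\gamma$.*

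*Proof.* By (3) and the last statement of Proposition 1,
$$\int\omega(\theta)\{\mathrm{ECCC}(\hat Y^\star,\gamma)-\mathrm{ECCC}(\delta,\gamma)\}\,\pi(d\gamma)\ge0$$
for every $\omega$ allowed in (3). Continuity in $\gamma$ gives (a). Part (b) is deduced from (a) in Section A.2 of the Appendix. ∎

### 4.2 Case of $p\le4$

A competitor may change the intercept and the direction of the slope as well as its length. The following lemma disposes of the first two changes when agreement is high.

**Lemma 3.** *For square-integrable random variables $u$ and $d$,*
$$\tfrac12\{\mathrm{CCC}[Y,u+d]+\mathrm{CCC}[Y,u-d]\}\le\max\{\mathrm{CCC}[Y,u],\ 0.95\}.$$

*Proof.* By invariance assume $\mathrm E[Y]=0$ and $\mathrm E[Y^2]=1$. In $L^2$ notation,
$$C:=\mathrm{CCC}[Y,u]=\frac{2\langle Y,u\rangle}{1+\|u\|^2}.$$
The set of $u$ for which $C\ge2/\sqrt5$ is convex. If $C<2/\sqrt5$, one of $u\pm d$ lies outside this set, and the average is less than $(1+2/\sqrt5)/2<0.95$.

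Suppose $C\ge2/\sqrt5$, and put $m=1+\|u\|^2+\|d\|^2$. The average minus $C$ equals
$$\frac{4\langle u,d\rangle\langle Cu-Y,d\rangle-Cm\|d\|^2}{m^2-4\langle u,d\rangle^2}.$$
The denominator is positive. Since $\|Cu-Y\|^2=1-C^2\le C^2/4$ and $2\|u\|\le m$, the numerator is nonpositive. ∎

Fix an equivariant rule and work under $\mathsf M$. Let $w$ be the variable in (2) for the predictor $b_1x_1$. Given $(r,\alpha,b,\Sigma)$, we have $nw\sim\chi_1^2$. Put
$$C_\ell=\frac{c_\ell}{1+w(1-c_\ell)},\qquad \Delta=\mathrm E\big[\mathrm{CCC}[Y,\alpha+b^TX]\ \big|\ r,\alpha,b,z,g,f,w\big]-C_0 .$$
Given $(r,\Sigma)$, both $C_0$ and the CCC of the EMALP have mean $U(\tanh z)$. So $\Delta$ represents the gain over the EMALP.

Write $\Delta_\pm$ and $\Theta_\pm$ for the values of $\Delta$ and $\Theta$ at $\pm g$, with the other arguments fixed. Define
$$\mathcal E=\{z>0,\ \sinh^2z\ge200(1+w)\}.$$

**Lemma 4.** *Almost everywhere on $\mathcal E$, for all $v_+,v_-\ge0$,*
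$$v_+^2\Delta_++v_-^2\Delta_-\le\frac{3(1+w)(v_+-v_-)^2}{\cosh^2z}.$$

*Proof.* Changing the signs of both $Y$ and $X_1$ preserves $\Pi_R$ and $(z,g,f,w)$. Its effect on the CCC is to replace $b_1X_1+d$ by $b_1X_1-d$, where $d=\alpha+\sum_{j\ge2}b_jX_j$. Lemma 3 therefore gives
$$\Delta\le\max\{\mathrm{CCC}[Y,b_1X_1],\ 0.95\}-C_0.$$
On $\mathcal E$ we have $1/C_0=1+(1+w)(\coth z-1)\le1.005$. If $b_1\le0$, both $\Delta_\pm$ are thus negative.

Otherwise write $b_1=e^\ell$, and put
$$y=\tanh(\ell/2),\qquad\eta=\frac g{\cosh z},\qquad\beta=\frac{2(1+w)\coth z}{1-y^2}.$$
By (4), the values of $1/C_\ell-1/C_0$ at $\pm g$ are $x_\pm=\beta(y^2\pm\eta y)$. If $|y|\ge|\eta|$, then $x_\pm\ge0$ and again $\Delta_\pm\le0$.

If $|y|<|\eta|$, then on $\mathcal E$
$$\beta\le3(1+w),\qquad\beta\eta^2\le0.015,\qquad|x_\pm|\le2\beta|\eta y|\le0.03.$$
Hence $C_\ell>0.95$ at both $\pm g$, and $2x_\pm^2\le\beta y^2/2$. It follows that
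$$\Delta_\pm\le-\frac{C_0^2x_\pm}{1+C_0x_\pm}\le C_0^2(-x_\pm+2x_\pm^2)\le-C_0^2\beta\,(y^2/2\pm\eta y).$$
Finally, maximizing a quadratic in $y$ gives
$$-\tfrac12(v_+^2+v_-^2)y^2-(v_+^2-v_-^2)\eta y\le\eta^2(v_+-v_-)^2 .$$
Since $C_0^2\beta\eta^2\le3(1+w)/\cosh^2z$, the lemma follows. ∎

**Theorem 2.** *Let $p\le4$ and $n\ge2p+1$. If an equivariant rule satisfies $\mathrm{ECCC}(\delta,\gamma)\ge\mathrm{ECCC}(\hat Y^\star,\gamma)$ for all $\gamma$, then $\delta=\hat Y^\star$ almost surely.*

*Proof.* For $j\ge1$ let $v_j(\theta)=\{1-j^{-1}\log(1+\theta)\}_+$, and put
$$H_j=\tfrac12\{v_j(\Theta_+)^2\Delta_++v_j(\Theta_-)^2\Delta_-\}.$$
Apply (3) with $\omega=v_j^2$ and use the symmetry of $g$. The hypothesis gives $\int H_j\,d\mathsf M\ge0$.

Since $\nu>p$, Lemma 2 shows that the density of $z$ under $\mathsf M$ satisfies
$$K\int_0^\infty\frac{\sinh^{p-1}r\cosh r}{\cosh^\nu(z-r)}\,dr\ \lesssim\ e^{pz}\int_{\mathbb R}\frac{e^{-p\zeta}}{\cosh^\nu\zeta}\,d\zeta\ \lesssim\ e^{pz}.$$
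In particular, $\mathsf M(\mathcal E^c)\lesssim\mathrm E[(1+w)^{p/2}]<\infty$.

By (5), the ratio of the larger of $\Theta_\pm$ to the smaller is at most $(\cosh z+1)/(\cosh z-1)$. On $\mathcal E$ this gives
$$|v_j(\Theta_+)-v_j(\Theta_-)|\le\frac3{j\cosh z}.$$
Both terms on the left vanish when $z>j+1$, because $1+\Theta_\pm\ge\cosh^2z$. Define
$$E_j=\frac{14(1+w)}{j^2\cosh^4z}\,\mathbf 1\{0<z\le j+1\}.$$
Lemma 4 gives $H_j\le E_j$ on $\mathcal E$. Since $|\Delta|\le2$, we have $H_j-E_j\le2\cdot\mathbf 1_{\mathcal E^c}$ almost everywhere, and this bound is integrable. Moreover, because $p\le4$,
$$\int E_j\,d\mathsf M\lesssim\frac1{j^2}\int_0^{j+1}e^{(p-4)z}\,dz\longrightarrow0.$$

Now $H_j-E_j\to(\Delta_++\Delta_-)/2$ pointwise. The reverse Fatou lemma and Tonelli's theorem give
$$0\le\int\tfrac12(\Delta_++\Delta_-)\,d\mathsf M=\int\mathrm E_{\Pi_R}\big[\mathrm{CCC}[Y,\alpha+b^TX]-\mathrm{CCC}[Y,X_1]\big]\,\pi(dR),$$
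where the expectation includes the randomization of the rule. By Proposition 1, this forces $\delta(\tau_R)$ to be $x\mapsto x_1$ almost surely for almost every $R$. Equivariance completes the proof, since $\hat\gamma$ has a density. ∎

### 4.3 Case of $p\ge5$

We turn to the rule (1). Let $\hat b$ be the slope of the EMALP. Since $\bar Z$ and $S$ are independent, (2) gives
$$\mathrm{ECCC}(\hat Y_\epsilon,\gamma)=\mathrm E_{F_\gamma}[U(\gamma T_\epsilon)],\qquad T_\epsilon=\frac{\hat b_1}{\|\hat b\|}\,\mathrm{sech}\{\log\|\hat b\|-\epsilon(1-\hat\gamma^2)\}.\tag{6}$$
Let $G(\gamma)$ be the derivative of (6) at $\epsilon=0$. It is continuous in $\gamma$. We need a lower bound on $G$, and a bound on the second derivative that vanishes at the same rates as $\gamma\to0$ and $\gamma\to1$.

Put $N=\nu+k$. For $r,z,f>0$ and $|t|<1$, define
$$A_t=\sinh^2z+2f\cosh r\,(\cosh z-t),$$
$$D=\frac{U'(\tanh z)}{\{f+\cosh(z-r)\}^N}-\frac{U'(-\tanh z)}{\{f+\cosh(z+r)\}^N},\qquad\Psi=\frac{f^{k-1}\sinh^{p-1}r\,\sinh z}{\cosh r\,\cosh^2z}\,D.$$
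Since $U'$ is positive and increasing, $D>0$. Write $\omega_g(y)=\omega(y/(1-g^2))$.

**Lemma 5.** *Let $p\ge2$. For every $\omega$ allowed in (3),*
$$\int\omega G\,d\pi=K\int_0^1g(1-g^2)^{(\nu-3)/2}\iiint_{(0,\infty)^3}\Psi\,\{\omega_g(A_g)-\omega_g(A_{-g})\}\,dr\,dz\,df\,dg.\tag{7}$$
*In particular $G(\gamma)>0$ for some $\gamma$, so the EMALP is not a uniformly best equivariant rule.*

*Proof.* At $\tau_R$ the rule (1) is $e^\ell x_1$ with $\ell=-\epsilon/\cosh^2r$. Differentiating (3) with the help of (4) gives
$$\int\omega G\,d\pi=\int\omega(\Theta)\,\frac{g\,U'(\tanh z)\sinh z}{\cosh^2r\,\cosh^2z}\,d\mathsf M.$$
Insert the densities from Lemma 2. By (5), $\Theta$ is even in $z$ for fixed $(r,f,g)$. Combining $z$ with $-z$, and then $g$ with $-g$, yields (7).

For $\omega=\mathbf 1_{[0,1]}$ the right side of (7) is positive, because $A_g<A_{-g}$ when $g>0$. ∎

**Lemma 6.** *If $p\ge5$, then $G(\gamma)\gtrsim\gamma^2(1-\gamma^2)^2$ on $[0,1)$.*

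*Proof.* Let a prime denote the operator $\partial_r+\partial_z$, except on $U$, where it keeps its usual meaning. Then $A_t'=2B_t\sinh z$, where
$$B_t=\cosh z+f\cosh r+f\sinh r\,\frac{\cosh z-t}{\sinh z}.$$
Define
$$W_t=\frac{2f\cosh r\,\Psi}{A_t'}=\frac{f^k\sinh^{p-1}r}{B_t\cosh^2z}\,D.$$

*Step 1: monotonicity.* The operator leaves $z-r$ fixed, and $U''>0$. Hence
$$D'\ge\frac{2N\,U'(-\tanh z)\sinh(z+r)}{\{f+\cosh(z+r)\}^{N+1}}>0.\tag{8}$$
Next,
$$B_t'=\sinh z+f\sinh r\left(1+\frac{t\cosh z-1}{\sinh^2z}\right)+f\cosh r\,\frac{\cosh z-t}{\sinh z}.$$
The fraction inside the parentheses is at most $1/(1+\cosh z)\le1/2$. Comparing term by term gives $B_t'\le\frac32B_t\coth r$. Since $\tanh z<1<\coth r$, we obtain
$$\frac{W_t'}{W_t}=(p-1)\coth r-2\tanh z-\frac{B_t'}{B_t}+\frac{D'}D\ \ge\ \Big(p-\frac92\Big)\coth r+\frac{D'}D\ \ge\ \frac12+\frac{D'}D.\tag{9}$$
This is where $p\ge5$ is used.

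*Step 2: integration by parts.* Let $\omega\ge0$ be smooth with compact support. Since $\partial_tA_t=-2f\cosh r$,
$$\Psi\,\{\omega_g(A_g)-\omega_g(A_{-g})\}=-\int_{-g}^gW_t\,\{\omega_g(A_t)\}'\,dt.$$
For fixed $(g,t,f)$, integrate by parts along each half-line of the positive quadrant on which $z-r$ is constant. There are no boundary terms: $W_t$ tends to zero at the endpoint, where $r=0$ or $z=0$, and $\omega_g(A_t)$ vanishes far from it. Thus (7) becomes
$$\int\omega G\,d\pi=K\int_0^1g(1-g^2)^{(\nu-3)/2}\int_{-g}^g\iiint W_t'\,\omega_g(A_t)\,dr\,dz\,df\,dt\,dg.\tag{10}$$
The integrand is nonnegative by (9).

*Step 3: the size of the integral.* Keep only $g\le1/2$ in (10), and replace the variable $f$ by $y=A_t$. The triple integral becomes $\int_0^\infty\omega_g(y)I(y,t)\,dy$, where
$$I(y,t)=\iint_{\sinh^2z<y}\frac{W_t'\,dr\,dz}{2\cosh r\,(\cosh z-t)},\qquad f=\frac{y-\sinh^2z}{2\cosh r\,(\cosh z-t)}.$$
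Put $m=\sqrt{1+y}$ and $s=\sqrt y/m$. Restrict the integral to the region
$$y/4\le\sinh^2z\le y/2,\qquad1\le r-z\le2,$$
whose area is $\gtrsim s$. On this region, uniformly for $|t|\le1/2$, each of $\cosh z$, $\cosh z-t$, $\sinh r$ and $\cosh r$ is $\asymp m$. Consequently $f\asymp s^2\le1$ and $B_t\lesssim m$.

We also have $D+D'\gtrsim1$ there. If $z\ge1$, then $r+z\ge3$, and so
$$D\ge U'(0)\{(f+\cosh2)^{-N}-(f+\cosh3)^{-N}\}.$$
If $z\le1$, then $1\le r+z\le4$, and (8) applies.

By (9), $W_t'\gtrsim s^{p-1}m^{p-4}$ on the region. Therefore
$$I(y,t)\gtrsim s^pm^{p-6}=y^{p/2}(1+y)^{-3}.$$
Substituting $y=(1-g^2)\theta$ gives
$$\int\omega G\,d\pi\gtrsim\int\omega(\theta)\,\frac{\theta}{(1+\theta)^3}\,\pi(d\gamma),$$
with a constant free of $\omega$. Since $G$ is continuous and $\theta(1+\theta)^{-3}=\gamma^2(1-\gamma^2)^2$, the lemma follows. ∎

**Lemma 7.** *If $p\ge5$, then $|\partial_\epsilon^2\,\mathrm{ECCC}(\hat Y_\epsilon,\gamma)|\lesssim\gamma^2(1-\gamma^2)^2$, uniformly in $\epsilon$ and $\gamma$.*

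*Proof.* Let dots denote derivatives in $\epsilon$. By (6), the second derivative is
$$\mathrm E_{F_\gamma}\big[\gamma U'(\gamma T_\epsilon)\ddot T_\epsilon+\gamma^2U''(\gamma T_\epsilon)\dot T_\epsilon^2\big].$$
Both $|\ddot T_\epsilon|$ and $\dot T_\epsilon^2$ are at most $(1-\hat\gamma^2)^2$.

Suppose $\gamma\ge1/2$. As a ratio of residual to total sum of squares, $1-\hat\gamma^2=(1-\gamma^2)V_1/V_2$, with marginal laws $V_1\sim\chi^2_{n-p-1}$ and $V_2\sim\chi^2_{n-1}$. Since $n-1\ge6$, Hölder's inequality gives
$$\mathrm E[V_1^2V_2^{-2}]\le(\mathrm E V_1^{10})^{1/5}(\mathrm E V_2^{-5/2})^{4/5}\lesssim1.$$
This proves the bound in this range.

Suppose $\gamma\le1/2$. The second derivative is then $\gamma U'(0)\,\mathrm E_{F_\gamma}[\ddot T_\epsilon]+O(\gamma^2)$. The bounded statistic $\ddot T_\epsilon$ changes sign when every $X_i$ is replaced by $-X_i$, so its mean under $F_0$ is zero. The Kullback–Leibler divergence of $F_\gamma^n$ from $F_0^n$ is $-\frac n2\log(1-\gamma^2)$. Pinsker's inequality gives $|\mathrm E_{F_\gamma}[\ddot T_\epsilon]|\lesssim\gamma$, as required. ∎

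**Theorem 3.** *Let $p\ge5$ and $n\ge p+2$. There are $\epsilon_0,K>0$, depending only on $(n,p)$, such that for all $0<\epsilon\le\epsilon_0$ and $0\le\gamma<1$,*
$$\mathrm{ECCC}(\hat Y_\epsilon,\gamma)\ge\mathrm{ECCC}(\hat Y^\star,\gamma)+K\epsilon\,\gamma^2(1-\gamma^2)^2.$$

*Proof.* Apply Taylor's theorem in $\epsilon$, with Lemmas 6 and 7. ∎

**Corollary 1.** *For normal samples of size $n\ge\max\{p+2,9\}$, the EMALP is uniformly best among equivariant rules if and only if $p=1$. It is admissible among them if and only if $p\le4$.*

*Proof.* Combine Theorems 1–3 with Lemma 5. ∎

## 5. Concluding Remarks

For normal samples with $n\ge\max\{p+2,9\}$, we have determined when an equivariant rule can uniformly improve the expected agreement of the EMALP. With one covariate, as in conversions between two instruments, the reduced major axis line is exactly optimal in the senses of Theorem 1. With at most four covariates, no adjustment of $\hat\gamma$ in the formula for the EMALP gives a uniform improvement. With five or more, one does. That adjustment replaces $\hat\gamma$ by a larger number, whereas the adjusted $R^2$ would replace it by a smaller one.

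Several problems remain open. First, we have not computed $\epsilon_0$ or the largest attainable gain, so Theorem 3 does not show that the improvement is of practical size. Second, Theorem 2 leaves out the six pairs with $2\le p\le4$ and $p+2\le n\le2p$. Third, admissibility against rules that are not equivariant is not settled for $p\le4$.

Finally, our proofs rely on normality, and comparisons made under normality need not survive without it. Kim et al. (2023) showed that, for normal data, the asymptotic variance of the EMALP is at least that of least squares, and they conjectured the same for general distributions. Their own symmetric two-group example refutes this. Its standardized variables are $W=\pm1$ and $V=(W+2e)/\sqrt5$, with $e$ standard normal. At either value of $W$, their formulas give
$$\Xi=2\big(1-1/\sqrt5\big)+\tfrac14\mathrm E[(V^2-W^2)^2]=\tfrac{62}{25}-\tfrac2{\sqrt5}\ <\ \tfrac85=\Xi_{\mathrm{LS}}.$$

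## Appendix A: Proofs

### A.1 Proof of Proposition 1

For $b\ne0$ write $b=au$, where $a\ne0$ and $u$ is a unit vector with $u_1\ge0$. Put $R_u=Ru_1$. Let $\sigma_1,\sigma_2,\rho$ be the standard deviations and the correlation of $(Y,u^TX)$. Set $s=\sigma_1\sigma_2$ and $L=\log(\sigma_2/\sigma_1)$.

By (W1), the inverse covariance matrix of this pair is $\mathcal W_2(\nu,P_{R_u}^{-1})$. A change of variables shows that $(s,L,\rho)$ has density proportional to
$$s^{-\nu-1}(1-\rho^2)^{-(\nu+3)/2}\exp\left\{-\frac{\cosh L-\rho R_u}{s(1-\rho^2)}\right\}.\tag{11}$$

*Intercept and sign.* Condition on $(s,L,|\rho|)$. By (11), the conditional probability $q$ of $\rho>0$ is at least $1/2$, and it exceeds $1/2$ if $R_u>0$. Put $m=\sigma_1^2+a^2\sigma_2^2$ and $c=2|a\rho|s/m$. With the sign $\pm$ taken to be that of $a\rho$, the CCC is distributed as
$$\frac{\pm c}{1+\{\alpha/\sqrt m+e\sqrt{(1\mp c)/n}\}^2},\qquad e\sim\mathcal N(0,1).$$
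Use $(1+x^2)^{-1}=\int_0^\infty \exp(-t)\cos(tx)\,dt$, and put $\phi_\pm(t)=\exp\{-(1\mp c)t^2/(2n)\}$. For $a>0$, the conditional mean of the CCC is
$$c\int_0^\infty\exp(-t)\cos(\alpha t/\sqrt m)\,\{q\phi_+(t)-(1-q)\phi_-(t)\}\,dt.$$
For $a<0$, the roles of $q$ and $1-q$ are exchanged.

Since $\phi_+>\phi_-$ for $t>0$, the expression in braces is positive. It is also at least $|(1-q)\phi_+-q\phi_-|$, and strictly larger if $q>1/2$. Replacing $(\alpha,a)$ by $(0,|a|)$ therefore cannot lower the mean. It strictly raises the mean if $R_u>0$ and $(\alpha,a)\ne(0,|a|)$.

*Length.* Now let $\alpha=0$ and $a=e^\ell$. By (2), the mean of the CCC given $\Sigma$ is $U(\rho\,\mathrm{sech}(L+\ell))$. Integrate $s$ out of (11). Given $|\rho|$, the joint density of $L$ and the sign $\pm$ of $\rho$ is proportional to
$$\psi_\pm(L)=(\cosh L\mp|\rho|R_u)^{-\nu}.$$
Put
$$U_1(L)=U(|\rho|\,\mathrm{sech}\,L),\qquad U_2(L)=U(|\rho|\,\mathrm{sech}\,L)+U(-|\rho|\,\mathrm{sech}\,L).$$
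The mean of the CCC given $|\rho|$ is proportional to
$$\int U_1(L+\ell)\,(\psi_+-\psi_-)(L)\,dL+\int U_2(L+\ell)\,\psi_-(L)\,dL.$$

The functions $U_1$, $U_2$, $\psi_+-\psi_-$ and $\psi_-$ are nonnegative, even, and nonincreasing in $|L|$. For $U_2$ this follows from the convexity of $U$, and for $\psi_+-\psi_-$ from that of $x\mapsto x^{-\nu}$. Each is therefore a mixture of indicators of centered intervals. Two intervals overlap most when their centers coincide, so both integrals are maximized at $\ell=0$. The second is maximized only there, because $U_2$ and $\psi_-$ are continuous and strictly decreasing in $|L|$. The maximum is positive, so it also exceeds the value zero obtained with $b=0$.

Both steps were conditional on $|\rho|$. When $p=1$ we have $u=1$ and $\Theta=\rho^2/(1-\rho^2)$, which proves the second statement of the proposition.

*Direction.* Finally let $\alpha=0$ and $a=1$. The computation for $J$ in Lemma 2, with $R_u$ in place of $R$, shows that the mean of the CCC is
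$$\mathrm E\big[U(\tanh(\operatorname{arctanh}R_u+\zeta))\big],$$
where $\zeta$ has density proportional to $\cosh^{-\nu}\zeta$. This is strictly increasing in $R_u$, so its unique maximizer is $u=e_1$. At that direction $R_u=R>0$, and the two earlier steps are strict. ∎

### A.2 Proof of Theorem 1(b)

For $p=1$ the group $\mathcal G$ is solvable, and hence amenable. It therefore carries probability measures $\lambda_j$ with the following property (see Bondar and Milnes, 1981). For each fixed $h_0\in\mathcal G$, the total variation distance between $\lambda_j$ and its right translate by $h_0$ tends to zero.

Let $\delta$ be any rule. Write $(\bar Z,S)=\hat h\tau_{\hat\gamma}$, choosing $\hat h$ by a fair coin from the two elements of $\mathcal G$ with this property. For each $h\in\mathcal G$, the randomized rule
$$\delta_h=\hat h\,h^{-1}\delta(h\tau_{\hat\gamma})$$
is equivariant. Let $\Phi(h,\hat h,\hat\gamma)\in[-1,1]$ be its CCC under $F_\gamma$, averaged over the randomization of $\delta$. By invariance of the CCC,
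$$\mathrm{ECCC}(\delta_h,\gamma)=\mathrm E_{F_\gamma}\Phi(h,\hat h,\hat\gamma),\qquad \mathrm{ECCC}(\delta,hF_\gamma)=\mathrm E_{F_\gamma}\Phi(h\hat h,\hat h,\hat\gamma).$$

Average both expressions over $h\sim\lambda_j$. Their difference tends to zero by dominated convergence. By part (a), the first average is at most $\mathrm{ECCC}(\hat Y^\star,\gamma)$. The second is at least the infimum in part (b), since every $hF_\gamma$ has absolute correlation $\gamma$. Letting $j\to\infty$ completes the proof. ∎
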